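# Representative Policies for Value Equivalent Models: The Dimension of the Policy Improvement Path

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

Value-aware model learning [8, 7] and the value equivalence principle [10] ask a model to reproduce the Bellman updates of a few chosen functions. Everything then depends on how many functions must be chosen. Grimm et al. [9] pose this question and show that the values of all deterministic policies suffice for planning. Dabney et al. [4] argue that an agent only needs the values it meets during training, and give empirical evidence that past values generalize to future ones. Zhang, Wang and Zhao [17] bring this idea to model-based policy gradient. They treat the selection of representative policies as online learning, obtain $O(T^{1/2})$ regret with a perturbed leader, and suggest that the losses should be predictable. None of these works bounds the number of policies needed to represent a training run.

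In this work, we determine that number for softmax natural policy gradient (NPG). With horizon $H$ and accuracy $\epsilon$, its worst-case value is

$$\Theta\big(H\log|\mathcal A|\cdot\log^2(1/\epsilon)\big),$$

whatever the number of states and iterations. The representatives are checkpoints of the run, taken at times fixed before the environment is seen. Every value function on the path is, up to $\epsilon$, an affine combination of their values, and the weights do not depend on the environment either. The lower bound applies once $\epsilon$ is polynomially small in $H\log|\mathcal A|$. It holds even if the representatives are arbitrary functions chosen with full knowledge of the environment. For projected policy gradient, in contrast, the number of checkpoints can grow linearly with the number of states.

We then turn to the online problem, where the learned model itself drives the path. Plain *follow the leader*, over an arbitrary realizable model class, has regret at most $1$ and needs only polylogarithmically many model fits. The policy converges at the $1/T$ rate of exact NPG. The guarantee in [17] covers more general policy sequences, but it uses $T/k$ fits for $k$ updates per model, and its regret grows with $k$ and with the dimension of the model class.

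Elementary arguments give either about $|\mathcal S|$ representatives, by linear algebra, or a number polynomial in $1/\epsilon$, by keeping every iterate until convergence. The set of all value functions is described in [5], and simulators that match values over a whole policy class are studied in [6]. The geometry of the NPG flow and its relation to entropy regularization are developed in [16, 15].

Our main new tool is that policy evaluation is holomorphic on a neighborhood whose size depends on neither $|\mathcal S|$ nor $H$. The norm defining this neighborhood is borrowed from BMO martingales [14]. Expanding in a complex step size comes from backward error analysis [2]. A product of two logarithms is also known for the numerical rank of the Fermi kernel [13], a relative of which appears in our lower bound.

## 2 Natural Policy Gradient Convergence Rates

### 2.1 Finite MDPs

Consider finite sets $\mathcal S$ and $\mathcal A$ with $|\mathcal A|\ge2$, a reward $r$, and a substochastic kernel $P$ whose missing mass is the probability of termination. For $q$ on $\mathcal S\times\mathcal A$, write $\pi q(s)=\sum_a\pi(a|s)q(s,a)$. Let $P_\pi v=\pi(Pv)$ and $G_\pi=\sum_{k\ge0}P_\pi^k$.

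**Assumption 1.** *For every stationary policy $\pi$, we have $G_\pi\mathbf 1\le H$ and $0\le Q^\pi\le1$.*

This covers finite-horizon MDPs with returns in $[0,1]$. It also covers discounted MDPs with rewards in $[0,1-\gamma]$, by absorbing $\gamma$ into $P$ and taking $H=1/(1-\gamma)$. Throughout, $C$ and $c$ are positive universal constants, and

$$D=H\log|\mathcal A|.$$

Let $\pi^*$ be a deterministic optimal policy. Define the gap $g=V^*-Q^*\in[0,1]$ and the suboptimality $E^\pi=V^*-V^\pi$. The Bellman equation gives

$$E^\pi=\pi(g+PE^\pi),\qquad\text{so}\qquad E^\pi=G_\pi\pi g.\tag{1}$$

**Fact 1.** *(Performance difference [12].) $V^{\pi'}-V^\pi=G_{\pi'}\pi'(Q^\pi-V^\pi)$.*

### 2.2 Biased Gradients

With the softmax parameterization, NPG [11, 1] takes the form

$$\pi_{t+1}(a|s)\propto\pi_t(a|s)\exp\big(\eta q_t(s,a)\big),\qquad\pi_0\text{ uniform},\quad\eta\in(0,1].\tag{2}$$

Write $V_t,Q_t,E_t$ for the quantities of $\pi_t$ in the real environment. A run has *bias* $b$ up to time $T$ if $\|q_t-Q_t\|_\infty\le b$ for all $t<T$. It is *exact* if $q_t=Q_t$ for all $t$. We work under the condition

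$$b\le\frac1{300\,\eta HT}.\tag{3}$$

Define the time scale $R_t=\max\{1,\eta t/(8D)\}$.

**Lemma 1.** *Under (3), $\|E_t\|_\infty\le3D/(\eta t)$ for $1\le t\le T$. Moreover, for $0\le t\le T$, the policy $\pi=\pi_t$ and the rescaled gap $h=R_tg$ satisfy*

$$\big\|G_\pi\pi(he^h)\big\|_\infty\le3.\tag{4}$$

*Proof.* See Section 6.1. □

The rate follows the argument of [1]. Inequality (4) adds that actions with gap far above $1/R_t$ have already been suppressed.

## 3 Predictability of the Policy Improvement Path

Fix $\pi$ and $h=Rg$ satisfying (4), and write $G=G_\pi$. For $u\in\mathbb C^{\mathcal S}$ and $x\in\mathbb C^{\mathcal S\times\mathcal A}$, define

$$\|u\|_{\rm d}=\big\|G\,|u-P_\pi u|\big\|_\infty,\qquad\|x\|_{\rm v}=\max\Big\{\|x\|_\infty,\ \big\|G\pi|x|^2\big\|_\infty^{1/2}\Big\}.$$

The first norm measures total drift along a trajectory, and the second measures total quadratic variation. Using them in place of the supremum norm avoids an extra factor of $H$. Let $\partial u(s,a)=Pu(s,a)-u(s)$, and consider the complex policies

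$$\pi^{w,x}=\frac{\pi\,e^{-wh+x}}{\pi(e^{-wh+x})},\qquad w\in\mathbb C.$$

**Lemma 2.** *Let $\kappa=1/128$. On the domain $|w|<\kappa$, $\|x\|_{\rm v}<\kappa$, the equation*

$$f=\pi^{w,x}(h+Pf)$$

*has a unique solution $F(w,x)$. The map $F$ is holomorphic, with $\|F\|_\infty\le24$ and $\|\partial F\|_{\rm v}\le48$. For real $(w,x)$, we have $F(w,x)=R\,E^{\pi^{w,x}}$.*

*Proof.* See Section 6.2. □

It follows that, over long windows, the values of the iterates are close to a polynomial in the iteration index.

**Proposition 1.** *Let $c_0=2^{-15}$ and assume (3). Suppose $t+m\le T$ and $\eta m\le c_0R_t$. For every integer $p\ge0$, there is a polynomial $\phi:\mathbb R\to\mathbb R^{\mathcal S}$ of degree at most $p$ such that*

$$\|V_{t+k}-\phi(k)\|_\infty\le24\cdot2^{-p}+\sqrt H\,b\,\frac{\eta m}{c_0R_t},\qquad k=0,\dots,m.\tag{5}$$

*Proof.* See Section 6.3. □

Late in training, a window contains a fraction of order $1/D$ of all iterations so far. What remains is to count the windows.

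## 4 The Number of Representative Policies

A model $\hat M=(\hat r,\hat P)$ consists of a reward and a substochastic kernel. Its value equivalence losses are

$$\ell(\hat M;v)=\|\hat r+\hat Pv-r-Pv\|_\infty,\qquad\mathcal L_t(\hat M)=\ell(\hat M;V_t).$$

Call a set $\mathcal V\subset\mathbb R^{\mathcal S}$ *$\epsilon$-representative* for a run if every model with $\ell(\hat M;v)=0$ for all $v\in\mathcal V$ has $\mathcal L_t(\hat M)\le\epsilon$ for all $t\ge0$.

### 4.1 Natural Gradient

**Theorem 1.** *Let $\epsilon\in(0,1/2]$. There are a set $\mathcal T$ of iteration indices and weights $\lambda_{t,i}$, depending only on $(D,\eta,\epsilon)$, with*

$$|\mathcal T|\le CD\log^2(1/\epsilon),\qquad\sum_{i\in\mathcal T}\lambda_{t,i}=1,\qquad\sum_{i\in\mathcal T}|\lambda_{t,i}|\le C\log(1/\epsilon),$$

*such that the exact run in every MDP satisfying Assumption 1 obeys*

$$\Big\|V_t-\sum_{i\in\mathcal T}\lambda_{t,i}V_i\Big\|_\infty\le\epsilon\qquad\text{for all }t\ge0.\tag{6}$$

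*Consequently, every model satisfies*

$$\sup_{t\ge0}\mathcal L_t(\hat M)\le C\log(1/\epsilon)\max_{i\in\mathcal T}\mathcal L_i(\hat M)+2\epsilon.\tag{7}$$

*For a biased run satisfying (3) with $T=\lceil3D/(\eta\epsilon)\rceil$, inequality (6) holds for $t\le T$ with the additional error $C\sqrt H\,b\log(1/\epsilon)$.*

*Proof.* See Section 6.4. □

Thus $|\mathcal T|$ linear features approximate the whole value-improvement path, which is the kind of representation sought in [4]. The theorem also shows that small value equivalent models always exist.

**Corollary 1.** *Every MDP satisfying Assumption 1 has a model with at most $CD\log^2(1/\epsilon)$ successors per state-action pair and with $\mathcal L_t(\hat M)\le2\epsilon$ along the entire exact run.*

*Proof.* Keep $\hat r=r$. By Carathéodory's theorem for cones, each row of $P$ can be replaced by a nonnegative row with at most $|\mathcal T|+1$ nonzero entries that has the same mass and the same inner product with each $V_i$, $i\in\mathcal T$. Apply (7). □

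The count in Theorem 1 is optimal in $H$, $|\mathcal A|$ and $\epsilon$ simultaneously.

**Theorem 2.** *Let $H\ge3$ be an integer, $|\mathcal A|\ge2$, and $\epsilon\le D^{-C}$. There is an MDP satisfying Assumption 1 in which, for every $\eta\in(0,1]$, every $\epsilon$-representative set for the exact run has at least $cD\log^2(1/\epsilon)$ elements.*

*Proof.* See Section 6.5. □

If a subspace is within $\epsilon/2$ of every $V_t$, then a basis of it, together with the zero function, is $\epsilon$-representative. So the two theorems also determine the worst-case linear dimension of the path.

### 4.2 Projected Gradient

The other update considered in [17] is projected gradient ascent with the direct parameterization. Theorem 1 has no analogue for it.

**Proposition 2.** *For every $m\ge1$, there are an MDP with $H=|\mathcal A|=2$ and $4m+2$ states, and an initial distribution, with the following property. For exact projected gradient ascent from the uniform policy with any $\eta\in(0,1]$, the values of fewer than $m$ checkpoints are never $\epsilon$-representative for $\epsilon<1/12$.*

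*Proof.* See Section 6.6. □

Under this update each state learns at a speed set by its visitation probability, so the path can contain as many time scales as there are states.

## 5 Value Equivalent Model Learning by Following the Leader

We now let the model supply the gradients. Let $\mathcal F$ be any class of models of horizon at most $H$, meaning $\hat G_\pi\mathbf 1\le H$ for all $\pi$. No convexity, parameterization or complexity bound is assumed.

With $e=\hat r+\hat PV^\pi-Q^\pi$, the action value of $\pi$ in the model satisfies $\hat Q^\pi-Q^\pi=e+\hat P\hat G_\pi\pi e$. Hence

$$\|\hat Q^{\pi_t}-Q_t\|_\infty\le2H\,\mathcal L_t(\hat M).\tag{8}$$

---

**Algorithm 1** Model-Based NPG with Geometrically Spaced Fits

Input: $T$, $\eta$, a class $\mathcal F$, and a spacing parameter $K$. Set $t=0$, $\pi_0$ uniform, $\mathcal B=\emptyset$.

While $t<T$:

1. Evaluate $\pi_t$ in the real environment and add $t$ to $\mathcal B$.
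2. Choose $\hat M\in\mathcal F$ that approximately minimizes $\max_{i\in\mathcal B}\mathcal L_i(\hat M)$.
3. Set $k=\min\{1+\lfloor t/K\rfloor,\,T-t\}$.
4. Repeat $k$ times: set $\hat M_t=\hat M$, apply (2) with $q_t=\hat Q^{\pi_t}$, and increase $t$ by one.

---

Let $\delta$ be an upper bound on $\max_{i\in\mathcal B}\mathcal L_i(\hat M)$ after each fit. It accounts for misspecification, optimization error and evaluation error. The next theorem shows that the loss on policies the model has never seen is essentially at most three times this training loss.

**Theorem 3.** *Let $T\ge2$ and $\epsilon\in(0,1/2]$, and suppose $3\delta+\epsilon\le1/(600\eta H^2T)$. Run Algorithm 1 with $K=CH^{3/2}D\log^2(1/\epsilon)$. Then*

$$\mathcal L_t(\hat M_t)\le3\delta+\epsilon\quad(0\le t<T),\qquad\|V^*-V_t\|_\infty\le\frac{3D}{\eta t}\quad(1\le t\le T).\tag{9}$$

*The number of real evaluations and model fits is $O(K\log T)$.*

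*Proof.* See Section 6.7. □

Suppose $\mathcal F$ contains a proper value equivalent model, and evaluations and fits are exact, so that $\delta=0$. Taking $\epsilon=1/(600H^2T)$ bounds the regret by

$$\sum_{t<T}\mathcal L_t(\hat M_t)\le1,\qquad\text{with}\quad O\big(H^{5/2}\log|\mathcal A|\log^3(HT)\big)\text{ fits}.$$

These results concern softmax policies with a constant step size, and they count policy evaluations rather than samples. We do not claim that the power of $H$ in Theorem 3 is optimal. If only a final policy is wanted, policy iteration already needs just $O(H\log(1/\epsilon))$ exact evaluations in discounted MDPs. The theorems here control the model at every step of a gradient run.

## 6 Proofs

### 6.1 Proof of Lemma 1

*Proof.* Let $Z_t=\pi_t\exp(\eta(q_t-\pi_tq_t))$. At each state,

$$\log\frac{\pi_{t+1}}{\pi_t}=\eta(q_t-\pi_tq_t)-\log Z_t.\tag{10}$$

Averaging under $\pi_t$ gives $\log Z_t=\mathrm{KL}(\pi_t\|\pi_{t+1})\ge0$. Put $d_t=\|\pi_{t+1}-\pi_t\|_1$ at that state. Averaging under $\pi_{t+1}$ and using Pinsker's inequality gives

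$$\eta(\pi_{t+1}-\pi_t)q_t=\mathrm{KL}(\pi_{t+1}\|\pi_t)+\log Z_t\ge\max\{d_t^2,\log Z_t\}.$$

Replacing $q_t$ by $Q_t$ changes $(\pi_{t+1}-\pi_t)q_t$ by at most $bd_t\le2b$. Fact 1, together with $G_\pi v\ge v$ for $v\ge0$, then gives

$$V_{t+1}-V_t\ge-\frac{\eta Hb^2}4,\qquad V_{t+1}-V_t\ge\frac{\log Z_t}\eta-2Hb.\tag{11}$$

Fix $1\le n\le T$. The second inequality yields $\sum_{t<n}\log Z_t\le1+2\eta Hnb$. Apply Fact 1 with $\pi'=\pi^*$, substitute (10), and telescope:

$$U_n:=\eta\sum_{t<n}E_t\le H\big(\log|\mathcal A|+1+2\eta Hnb+2\eta nb\big)\le2.5D.$$

The last step uses (3) and $H\le D/\log2$. The first inequality in (11) now gives

$$\eta nE_n\le U_n+H(\eta nb)^2/4\le3D.$$

We turn to (4). If $R_n=1$, which includes $n=0$, then $h=g\le1$, and (1) bounds the left side by $e$.

Otherwise $\eta n=8DR_n$. Since $Q_t(s,a)-Q_t(s,\pi^*(s))\le-g(s,a)+PE_t(s,\pi^*(s))$, we have

$$\pi_n(a|s)\le\frac{\pi_n(a|s)}{\pi_n(\pi^*(s)|s)}\le\exp\big(-\eta ng+\|U_n\|_\infty+2\eta nb\big)\le e^{3D-8Dh}.$$

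Actions with $h\le1$ contribute at most $eR_n\|E_n\|_\infty\le3e/8$ to (4). For an action with $h>1$,

$$\pi_nhe^h\le he^{3D-(8D-1)h}\le e^{1-5D}.$$

Since $H|\mathcal A|\le e^{2D}$, these actions contribute at most $e^{1-3D}\le1$ in total. □

### 6.2 Proof of Lemma 2

*Proof.* We first compare the norms. Since $u=G(u-P_\pi u)$, we have $\|u\|_\infty\le\|u\|_{\rm d}$. Since $|Pu|^2\le P|u|^2$,

$$\pi|\partial u|^2\le(P_\pi-I)|u|^2+2\,\mathrm{Re}\big(\bar u\,(u-P_\pi u)\big).$$

Applying $G$ turns the first term into $-|u|^2\le0$. Hence $G\pi|\partial u|^2\le2\|u\|_{\rm d}^2$, and

$$\|\partial u\|_{\rm v}\le2\|u\|_{\rm d}.\tag{12}$$

Put $y=e^{-wh+x}-1$ and $Z=1+\pi y$. On the given domain,

$$|y|\le2\kappa he^h+2|x|.$$

By (4), $\pi(he^h)\le3$. Thus $\pi|y|\le8\kappa$ and $|Z|\ge1/2$.

The weights $\pi^{w,x}-\pi$ sum to zero over actions, so

$$Wf:=(\pi^{w,x}-\pi)(Pf)=\frac{\pi\big((y-\pi y)\,\partial f\big)}Z.$$

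By the Cauchy–Schwarz inequality,

$$|Wf|\le2\pi(|y||\partial f|)+2\,\pi|y|\;\pi|\partial f|\le8\kappa\,\pi(he^h)\|\partial f\|_\infty+8\big(\pi|x|^2\big)^{1/2}\big(\pi|\partial f|^2\big)^{1/2}.$$

Apply $G$, and use (4), Cauchy–Schwarz again, and (12):

$$\|GWf\|_{\rm d}=\big\|G|Wf|\big\|_\infty\le32\kappa\|\partial f\|_{\rm v}\le\tfrac12\|f\|_{\rm d}.$$

The equation in the lemma is equivalent to $(I-GW)f=G\pi^{w,x}h$. Its right side has $\|\cdot\|_{\rm d}$ norm at most $12$, because $|\pi^{w,x}h|\le4\pi(he^h)$. So there is a unique solution, and $\|F\|_{\rm d}\le24$. Both stated bounds follow.

The solution is holomorphic because the linear system is invertible and has holomorphic coefficients. For real arguments, (1) identifies it with $RE^{\pi^{w,x}}$. □

### 6.3 Proof of Proposition 1

*Proof.* The case $m=0$ is trivial. By Lemma 1, we may apply Lemma 2 with $\pi=\pi_t$ and $R=R_t$. Freeze the gradient errors $e_i=q_{t+i}-Q_{t+i}$ of the actual run. They satisfy $\|e_i\|_{\rm v}\le\sqrt H\,b$.

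For complex $\zeta$ and $\lambda$, define recursively

$$w_k=k\zeta,\qquad x_k=\sum_{i<k}\big(-\zeta\,\partial f_i+\lambda\eta e_i\big),\qquad f_k=F(w_k,x_k).\tag{13}$$

Let

$$\rho=\frac\kappa{96m},\qquad\Lambda=\frac\kappa{2\sqrt H\,\eta mb},$$

with $\Lambda=\infty$ if $b=0$. For $|\zeta|<\rho$ and $|\lambda|<\Lambda$, induction on $k\le m$ gives $|w_k|<\kappa$ and

$$\|x_k\|_{\rm v}\le48m|\zeta|+|\lambda|\sqrt H\,\eta mb<\kappa.$$

So each $f_k(\zeta,\lambda)$ is holomorphic on this bidisc, with $\|f_k\|_\infty\le24$. The hypotheses imply $\zeta_0:=\eta/R\le\rho/2$ and $\Lambda>1$.

Up to a function of the state, $q_{t+i}$ equals $-g-\partial E_{t+i}+e_i$. Therefore (13) at $(\zeta_0,1)$ reproduces the actual run, and

$$f_k(\zeta_0,1)=R\,E_{t+k}.$$

The Schwarz lemma in $\lambda$, applied to each coordinate, gives

$$\|f_k(\zeta_0,1)-f_k(\zeta_0,0)\|_\infty\le48/\Lambda\le\sqrt H\,\eta mb/c_0.\tag{14}$$

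Now set $\lambda=0$ and expand $f_k(\zeta,0)=\sum_ja_j(k)\zeta^j$. We claim that $a_j(k)$ is a polynomial in $k$ of degree at most $j$.

The vector $z_k=(w_k,x_k)$ satisfies $z_0=0$ and $z_{k+1}=z_k+\zeta B(z_k)$, where $B=(1,-\partial F)$. Let $z^{(j)}(k)$ be its coefficient of $\zeta^j$, so that $z^{(0)}=0$. Suppose $z^{(i)}$ is a polynomial of degree at most $i$ for all $i\le j$.

For any holomorphic map $\Theta$, the coefficient of $\zeta^j$ in $\Theta(z_k)$ is a fixed finite sum of multilinear forms in $z^{(j_1)}(k),\dots,z^{(j_l)}(k)$ with $j_1+\dots+j_l=j$. It therefore has degree at most $j$ in $k$. Taking $\Theta=B$ and summing over the iterations shows that $z^{(j+1)}$ has degree at most $j+1$. This completes the induction, and taking $\Theta=F$ proves the claim.

The coefficients $a_j(k)$ are real, and Cauchy's estimate gives $\|a_j(k)\|_\infty\le24\rho^{-j}$. At $\zeta_0$, the terms with $j>p$ therefore sum to at most $24\cdot2^{-p}$. Set

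$$\phi(k)=V^*-\frac1R\sum_{j\le p}a_j(k)\zeta_0^j.$$

Then (14) and $R\ge1$ give (5). □

### 6.4 Proof of Theorem 1

*Proof.* Let $T=\lceil3D/(\eta\epsilon)\rceil$. Split $\{0,\dots,T\}$ into consecutive windows. The window starting at $t$ ends at $\min\{T,\,t+\lfloor c_0R_t/\eta\rfloor\}$.

The next starting point $t'$ satisfies $\eta t'\ge\eta t+c_0R_t$. Thus $O(D)$ windows start with $\eta t\le8D$. After that, each window multiplies the starting point by at least $1+c_0/(8D)$. Since $\eta T\le8D/\epsilon$, there are $O(D\log(1/\epsilon))$ windows.

Choose $p=O(\log(1/\epsilon))$ with $24(p+2)2^{-p}\le\epsilon$. If a window has at most $p+1$ points, put all of them in $\mathcal T$ and let each represent itself.

In any other window, select $p+1$ points that maximize the absolute Vandermonde determinant, and put them in $\mathcal T$. For $t$ in the window, let $\lambda_{t,i}$ be the values at $t$ of their Lagrange polynomials. These weights sum to one and reproduce polynomials of degree at most $p$. Each is a ratio of two Vandermonde determinants, so maximality gives $|\lambda_{t,i}|\le1$. Proposition 1 now yields

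$$\Big\|V_t-\sum_i\lambda_{t,i}V_i\Big\|_\infty\le(p+2)\big(24\cdot2^{-p}+\sqrt H\,b\big)\le\epsilon+(p+2)\sqrt H\,b.$$

Finally, add $T$ to $\mathcal T$ and let it represent every $t>T$ with weight one. For the exact run, Lemma 1 places both $V_t$ and $V_T$ in $[V^*-\epsilon,V^*]$. This proves (6) and its biased version. The construction used only $D$, $\eta$ and $\epsilon$.

The map $v\mapsto\hat r-r+(\hat P-P)v$ is affine and $2$-Lipschitz in the supremum norm. Since the weights sum to one, (6) implies (7). □

### 6.5 Proof of Theorem 2

Let $\sigma(u)=1/(1+e^{-u})$. We begin with a lower bound on a Mellin transform.

**Lemma 3.** *For $\beta\ge1$, let $\Psi(\omega)=\int_0^\infty\sigma'(v-\beta)v^{i\omega}\,dv$. There is a universal $C_1$ such that $|\Psi(\omega)|\ge e^{-\pi\omega/\beta}$ for all $\omega\ge C_1\beta$.*

*Proof.* Rotate the contour to the ray through $\beta+2\pi i$. In the swept sector, the integrand is bounded near zero and decays exponentially at infinity.

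The sector contains a single pole, at $v_0=\beta+\pi i$, where $\sigma'(v-\beta)$ has principal part $-(v-v_0)^{-2}$. Let $\theta=\arg v_0\le\pi/\beta$. The residue is $-i\omega v_0^{i\omega-1}$, whose modulus is $\omega e^{-\theta\omega}/|v_0|$.

Parameterize the new ray by $v=(1+s)(\beta+2\pi i)$, $s>-1$. On it, $|v^{i\omega}|\le e^{-\theta\omega}$ and

$$|\sigma'(v-\beta)|=\frac1{2(\cosh\beta s+\cos2\pi s)}\le\frac C{\cosh\beta s}.$$

For the inequality, the cosine is nonnegative when $|s|\le1/4$, and otherwise $\cosh\beta s\ge\cosh(1/4)>1$. Since $|dv|\le(1+2\pi)\beta\,ds$, the integral over this ray is at most $Ce^{-\theta\omega}$ in modulus. Therefore

$$|\Psi(\omega)|\ge e^{-\theta\omega}\Big(\frac{2\pi\omega}{(1+\pi)\beta}-C\Big),$$

and the bracket is at least one when $C_1$ is large. □

*Proof of Theorem 2.* Let $n=H-1$, $A=|\mathcal A|$ and $\beta=\log(A^n-1)$. Then $\beta\ge1$ and $D/3\le\beta\le D$.

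*A single lock.* A lock with payoff $\Delta\le1$ has states $n,\dots,1$. At state $i>1$, one correct action leads to $i-1$. At state $1$, the correct action pays $\Delta$ and terminates. All other actions terminate without reward.

Put $V_t(0)=\Delta$, and define

$$x_i(t)=\eta\sum_{k<t}V_k(i),\qquad\psi(x)=\log\frac{e^x+A-1}A.$$

Under exact NPG, the correct action at state $i$ has probability $\psi'(x_{i-1}(t))$. Hence

$$V_t(i)=\psi'(x_{i-1}(t))\,V_t(i-1).$$

It follows that $x_i(t)$ is a left Riemann sum for $\int_0^{x_{i-1}(t)}\psi'=\psi(x_{i-1}(t))$, with mesh at most $\Delta$. Since $\psi'$ increases within $[0,1]$, the error of this sum is at most $\Delta$. By induction,

$$|x_i(t)-\psi^{\circ i}(\eta t\Delta)|\le i\Delta.$$

We have $\psi^{\circ n}(x)=\log(1+A^{-n}(e^x-1))$, whose derivative is $\sigma(x-\beta)$. Compare $V_t(n)=\Delta\prod_{i<n}\psi'(x_i(t))$ with the chain rule for this derivative, using $|\psi''|,|\sigma'|\le1/4$. For all real $\tau\ge0$, this gives

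$$\big|V_{\lfloor\tau/\eta\rfloor}(n)-\Delta\,\sigma(\tau\Delta-\beta)\big|\le H^2\Delta^2.\tag{15}$$

*The environment.* Set

$$L=\log\frac1\epsilon,\qquad Y=\frac L{10},\qquad\omega_0=\frac{\beta L}{20\pi},\qquad N=\Big\lfloor\frac{\omega_0Y}{2\pi}\Big\rfloor.$$

Take $N$ locks with payoffs

$$\Delta_j=\epsilon^{0.6}e^{-jY/N}\in[\epsilon^{0.7},\epsilon^{0.6}],\qquad0\le j<N.$$

Add a root at which every action moves to the entrance of a uniformly random lock. Assumption 1 holds. Since $D>2$, taking the constant in $\epsilon\le D^{-C}$ large ensures

$$H^2\epsilon^{0.2}\le1,\qquad\omega_0\ge C_1\beta,\qquad e^{\beta-\epsilon^{-0.3}}\le\epsilon,\qquad N(6+8\omega_0L)<\epsilon^{-0.2},\tag{16}$$

and also $N-1\ge cDL^2$.

*A model that the representatives cannot detect.* Suppose $\mathcal V$ is $\epsilon$-representative and $|\mathcal V|\le N-2$. There is $\mu\in\mathbb R^N$ with $\|\mu\|_\infty=1/N$ that is orthogonal to the constant vector and to the restriction of each $v\in\mathcal V$ to the entrances.

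Add $\mu$ to the transition probabilities of the root. This gives a valid model with zero loss on $\mathcal V$, so its loss is at most $\epsilon$ along the run. By (15) and (16),

$$\Phi(\tau):=\sum_j\mu_j\Delta_j\,\sigma(\tau\Delta_j-\beta)\quad\text{satisfies}\quad|\Phi(\tau)|\le2\epsilon\quad\text{for all }\tau\ge0.$$

A change of variables gives

$$I(\omega):=\int_0^\infty\Phi'(\tau)\,\tau^{i\omega}\,d\tau=\Psi(\omega)\sum_j\mu_j\Delta_j^{1-i\omega}.$$

The integral over $[0,\epsilon]$ is at most $\epsilon$ in modulus. The integral over $[1/\epsilon,\infty)$ is at most $e^{\beta-\epsilon^{-0.3}}\le\epsilon$. Integrating by parts on $[\epsilon,1/\epsilon]$, we obtain

$$|I(\omega)|\le\epsilon\,(6+4\omega L).\tag{17}$$

Now take $\omega_l=\omega_0+2\pi l/Y\in[\omega_0,2\omega_0]$ for $0\le l<N$. Up to factors of modulus one, the sums $\sum_j\mu_j\Delta_j^{1-i\omega_l}$ form the discrete Fourier transform of the vector $(\mu_j\Delta_je^{i\omega_0jY/N})_j$. By Parseval's identity, one of them has modulus at least $\max_j|\mu_j|\Delta_j\ge\epsilon^{0.7}/N$.

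Lemma 3 gives $|\Psi(\omega_l)|\ge\epsilon^{0.1}$. So $|I(\omega_l)|\ge\epsilon^{0.8}/N$ for some $l$, which contradicts (16) and (17). Therefore $|\mathcal V|\ge N-1$. □

### 6.6 Proof of Proposition 2

*Proof.* For $j=1,\dots,2m+1$, take a state $u_j$ with initial probability $\zeta_j\propto2^{-j}$. Both actions lead from $u_j$ to a state $s_j$. At $s_j$, the two actions pay $1$ and $0$ and terminate.

Each projected step raises the probability of the better action at $s_j$ by $\eta\zeta_j/2$, until it reaches one. With $\tau_j=1/(\eta\zeta_j)\ge1$,

$$V_t(s_j)=\tfrac12+\tfrac12\min\{1,t/\tau_j\},\qquad\tau_{j+1}=2\tau_j.$$

The $m$ intervals $(\tau_j,\tau_{j+2})$ with $j$ odd are disjoint. Given fewer than $m$ checkpoints, one of these intervals contains none.

For that $j$, let the model send $u_{j+1}$ to $s_j$ with probability $1/3$ and to $s_{j+2}$ with probability $2/3$, and leave everything else unchanged. Its loss is zero for $t\le\tau_j$ and for $t\ge4\tau_j$, and hence at every checkpoint. At $t=\lceil2\tau_j\rceil\le3\tau_j$, its loss is at least $\frac12(1-\frac13-\frac23\cdot\frac34)=\frac1{12}$. □

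### 6.7 Proof of Theorem 3

We use Markov's inequality [3]: a real polynomial $u$ of degree at most $p$ satisfies

$$\max_{[0,m]}|u'|\le\frac{2p^2}m\max_{[0,m]}|u|.$$

*Proof.* Set

$$\bar\ell=3\delta+\epsilon,\qquad p=\lceil\log_2(216/\epsilon)\rceil,\qquad\alpha=\frac{c_0}{600H^{3/2}D}.$$

Choose the constant in the theorem so that $K\ge16p^2/\alpha$. We prove $\mathcal L_t(\hat M_t)\le\bar\ell$ by induction on $t$.

At a fitting time, the loss is at most $\delta$. At any other time, we have $t>K$. By the induction hypothesis and (8), the run up to time $t$ has bias $b=2H\bar\ell$, which satisfies (3).

Let $m=\lfloor\alpha t\rfloor\ge\alpha t/2$ and $t_0=t-m\ge t/2$. Then $\eta m/R_{t_0}\le16\alpha D\le c_0$. Proposition 1 gives a polynomial $\phi$ of degree at most $p$ such that

$$\|V_{t_0+k}-\phi(k)\|_\infty\le\xi:=24\cdot2^{-p}+\bar\ell/18,\qquad k=0,\dots,m.$$

For the current model $\hat M_t=(\hat r,\hat P)$, consider the vector polynomial

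$$u(k)=\hat r-r+(\hat P-P)\phi(k).$$

At each integer $k\in[0,m]$, its norm differs from $\mathcal L_{t_0+k}(\hat M_t)$ by at most $2\xi$. In particular, $\|u(k)\|_\infty\le\delta+2\xi$ whenever $t_0+k$ is a fitting time.

Each model fitted by time $t$ is used for at most $1+t/K\le2t/K\le m/(4p^2)$ updates. Hence every real point of $[t_0,t]$ is within $m/(4p^2)$ of a fitting time in that interval.

Let $M=\max_{k\in[0,m]}\|u(k)\|_\infty$, where $k$ is real. Markov's inequality, applied to each coordinate, gives $M\le\delta+2\xi+M/2$. Thus

$$\mathcal L_t(\hat M_t)\le M+2\xi\le2\delta+6\xi\le2\delta+\frac{2\epsilon}3+\frac{\bar\ell}3=\bar\ell.$$

This completes the induction. The whole run therefore satisfies (3), and Lemma 1 gives the convergence rate.

Finally, at most $K+1$ fits occur before time $K$. After that, each fitting time is at least $1+1/K$ times the previous one. The total is $O(K\log T)$. □
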